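# A Lorenz Curve Criterion for Computational Gaps in Sparse Hypergraph Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which degree distributions can efficient community detection be as accurate as exhaustive search? We study this question in the degree-corrected block model for $m$-uniform hypergraphs. The average degree is bounded, the core tensor is fixed, and all communities share one degree distribution. The *gap* of that distribution is the factor by which the density must be raised so that, in every such model, polynomial time matches the best estimator at the original density.

Let $\Lambda$ be the Lorenz curve of the degree distribution, and let $R$ be the largest factor by which the slope of $\Lambda^m$ increases. For a power-law tail with exponent $2<\tau<2+1/(m-1)$, we prove that the gap is at most $R$, using a near-linear-time algorithm that needs no model parameters. For every degree distribution, we prove that the gap is at least $R/m$, and exceeds one unless $\Lambda^m$ is concave. This lower bound assumes that a small community in a degree-homogeneous sparse hypergraph cannot be found efficiently far below the Kesten–Stigum threshold. Under that conjecture, a power law with exponent $\tau>2$, $\tau\neq2+1/(m-1)$, has no gap if and only if $\Lambda^m$ is concave.

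## 1 Introduction

Hypergraph networks tend to be sparse and to have very unequal degrees. Ke, Shi and Xia [16] described them by the hypergraph degree-corrected block model (hDCBM). They sought a method that handles sparsity and degree heterogeneity without discarding information. Their method, Tensor-SCORE, is consistent when the average degree is well above $\log^2 n$ and a good initialization is available. Its guarantee weakens as the degrees become more unequal.

In its strongest form, their goal calls for an efficient method that is as accurate as any estimator, even at bounded average degree. With homogeneous degrees this is believed to be impossible, already for graphs [6]. We determine how the answer depends on the degree distribution.

Sort the nodes by decreasing expected degree, and let $\Lambda(u)$ be the share of the total degree held by the first $un$ nodes. A fraction $\Lambda(u)^m$ of the hyperedges lies among these nodes. The slope of $\Lambda^m$ at $u$ therefore measures how many hyperedges join a node of rank $un$ to heavier nodes only. Let $R\ge1$ be the largest ratio of a later slope to an earlier one.

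Let $\mathrm{Gap}$ be the least factor of extra density that lets polynomial time match the optimal error, for every number of communities and every core tensor. Our main result is

$$
R/m\le \mathrm{Gap}\le R,\qquad\text{and}\qquad \mathrm{Gap}=1\iff \Lambda^m\text{ is concave}. \tag{1.1}
$$

It holds for all power-law tails with exponent $\tau>2$ other than $\tau_m=2+1/(m-1)$, and for all distributions with a finite moment of order $m/(m-1)$. The upper bound is unconditional. The lower bound applies to all polynomial-time algorithms and assumes Conjecture 1, a weak form of the hardness conjecture for a single hidden community. That conjecture involves no degree heterogeneity.

The upper bound comes from a scaling relation. If only a share $\varepsilon$ of the nodes carry information, a fraction $\varepsilon^{m-1}$ of the hyperedges are usable. This amounts to multiplying all degree parameters by $\varepsilon^{m-1}$, and $R$ measures the cost of that rescaling without reference to the core tensor.

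The lower bound comes from a reduction. We reveal the hubs and everything that can be deduced from them one node at a time. In a suitable two-community model, this process stalls where the slope of $\Lambda^m$ dips. The remaining uncertainty then accommodates a hard degree-homogeneous instance.

### 1.1 Related works

Belief propagation (BP) from a rough initial estimate is known to give the optimal error in several graph models without degree correction. For two symmetric communities this was proved at strong signal by Mossel, Neeman and Sly [20], and at every signal strength by Yu and Polyanskiy [26]. For more communities it is known under lower bounds on the signal [5, 11]. We take from [20] the comparison with an oracle on a tree. Comparisons of channels were used to analyze BP in [1, 11, 26].

With degree correction, the weak recovery threshold for two symmetric communities was found for bounded weights in [12]. Radicchi [22] argued that it vanishes in scale-free graphs. Weak recovery in hypergraphs is studied in [7, 10, 24]. Wang and Wang [25] recover the labels of hubs in preferential attachment networks. These results do not compare efficient and optimal error across all block models.

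Our hardness assumption goes back to Montanari [19]. Local algorithms fail below a threshold of Kesten–Stigum order [13, 19], and low-degree polynomials fail in closely related regimes [9, 23]. See [4] for reductions between planted problems.

Several ideas have precedents in other fields:

- Irregular degrees and unequal powers help iterative decoders approach capacity [15, 17].
- Our concave majorant is a form of the Maxwell construction [18].
- Cascades from hubs occur in bootstrap percolation [2].
- The exponent $\tau_m$ appears in the satisfiability of power-law formulas [8].

### 1.2 Our contributions

- Under Conjecture 1, every degree distribution with non-concave $\Lambda^m$ has a hard phase, already with two communities (Theorems 2 and 3). The non-concavity may be arbitrarily slight, and no tail condition is needed.
- For a power-law tail with $2<\tau<\tau_m$ and an arbitrary body, one algorithm at average degree $Rd$ is as accurate as any estimator at average degree $d$ (Theorem 1). No condition on signal strength or on the projected graph is needed.
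- For the distributions covered by (1.1), these results determine the gap up to a factor $m$ and decide exactly when it disappears.

Section 2 gives background. Section 3 presents the model and the algorithm, Section 4 states the theorems, and Section 5 lists what remains open. Proofs are in the appendices.

## 2 Some background on Lorenz curves and channels

Fix $m\ge2$. Let $F$ be a distribution on $(0,\infty)$ with mean one, and let $v\sim F$. The size-biased variable $v^*$ has tail
$$S(t)=\mathbb P(v^*>t)=\mathbb E[v\,1\{v>t\}].$$
We say that $F$ has a *power-law tail with exponent* $\tau>2$ if $\mathbb P(v>t)$ is regularly varying with index $1-\tau$. By Karamata's theorem [3], $S$ is then regularly varying with index $2-\tau$.

**Definition 2.1.** Let $Q(u)=\inf\{t:\mathbb P(v>t)\le u\}$, and put
$$\Lambda(u)=\int_0^uQ,\qquad \phi=\Lambda^m/m.$$
Let $\hat\phi$ be the least concave majorant of $\phi$ on $[0,1]$. Primes on these functions denote right derivatives, so $\phi'=Q\Lambda^{m-1}$. Define
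$$
R=\sup_{0<u\le u'<1}\frac{\phi'(u')}{\phi'(u)},\qquad R_*=\sup_{0<u<1}\frac{\hat\phi'(u)}{\phi'(u)}.
$$

**Lemma 2.1.**

(a) $R_*\ge\max\{1,R/m\}$. Each of $R=1$ and $R_*=1$ is equivalent to concavity of $\phi$.

(b) If $\mathbb Ev^{m/(m-1)}<\infty$, then $\liminf_{u\to0}\phi'(u)=0$ and $R=\infty$.

(c) If $F$ has a power-law tail with $2<\tau<\tau_m$, then $R<\infty$ and
$$
S(t/s)\ge(s/R)^{1/(m-1)}S(t)\qquad(t>0,\ 0<s\le1). \tag{2.1}
$$

A *channel* $\nu$ maps a label in $[K]$ to a random observation. We write $\nu\succeq\nu'$ if a randomized function of the output of $\nu$ has the law of the output of $\nu'$, for every label. In that case the Bayes error under $\nu$ is at most that under $\nu'$.

The channel $\mathrm{id}$ outputs the label. The channel $\varepsilon\cdot\nu$ applies $\nu$ with probability $\varepsilon$ and otherwise outputs an erasure symbol.

## 3 Hub-BP for hypergraph community detection

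### 3.1 The sparse hDCBM

A *model* consists of an integer $K\ge2$, a positive probability vector $\pi$ on $[K]$, and a symmetric nonnegative $m$-way tensor $\mathcal P$. We require the slices $\mathcal P(k,\cdot)$ to be distinct and to satisfy
$$
\sum_{k_2,\dots,k_m}\mathcal P(k,k_2,\dots,k_m)\,\pi_{k_2}\cdots\pi_{k_m}=1\qquad(k\in[K]). \tag{3.1}
$$
Then $\mu(k_1,\dots,k_m)=\mathcal P(k_1,\dots,k_m)\prod_j\pi_{k_j}$ is a distribution with marginals $\pi$. We write $\mu(\cdot\mid k)$ for its conditional law given the first coordinate.

Each node $i\in[n]$ independently receives a label $z_i\sim\pi$ and an independent weight $v_i\sim F$. Given these, each $m$-set $e$ is independently a hyperedge with probability $1-\exp(-\lambda_e)$, where
$$
\lambda_e=a_e\,\mathcal P(z_e),\qquad a_e=\frac{(m-1)!\,d}{n^{m-1}}\prod_{i\in e}v_i. \tag{3.2}
$$
This is the hDCBM of [16] with $\theta_i\propto v_i$. The link $1-\exp(-\lambda)$, as in [21], keeps probabilities below one at the hubs. By (3.1), node $i$ has expected degree about $dv_i$ whatever its label.

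Only the adjacency tensor $\mathcal A$ is observed. All parameters stay fixed as $n\to\infty$. The loss $\mathcal L(\hat z,z)$ is the number of misclassified nodes, minimized over relabelings.

### 3.2 The oracle approach

Around a typical node, the hypergraph resembles the following random hypertree.

- The root has a label from $\pi$ and a weight from $F$.
- A node with label $k$ and weight $v$ has $\mathrm{Poi}(dv)$ child hyperedges.
- Each child hyperedge adds $m-1$ nodes. Their labels are drawn from $\mu(\cdot\mid k)$, and their weights are independent copies of $v^*$.

Suppose we see the shape of this tree to depth $r$, and each label at depth $r$ is revealed independently with probability $\varepsilon$. Let $\mathsf e_r(d,\varepsilon)$ be the Bayes error for the root label.

**Proposition 3.1 (Oracle bound).** *Let $F$ have a power-law tail with $\tau>2$. For every fixed $r$, every estimator satisfies $\liminf_n\mathbb E\mathcal L/n\ge\mathsf e_r(d,1)$, even if it sees the weights.*

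The next lemma shows that a tiny fraction of the oracle's labels is as good as all of them, once the density is multiplied by $R$.

**Lemma 3.1 (Trading labels for density).** *Let $F$ have a power-law tail with $2<\tau<\tau_m$, and let $d>0$. There is a nondecreasing function $h:(0,1]\to(0,1]$, depending only on $(F,d,m)$, such that for every model and every $d'\ge Rd$,*
$$
\mathsf e_r(d',\varepsilon)\le\mathsf e_r(d,1)+(m-1)d\,\bigl(1-h^{\circ(r-1)}(\varepsilon)\bigr).
$$
*Its iterates satisfy $h^{\circ r_n}(\varepsilon_n)\to1$ whenever $r_n/\log\log(3/\varepsilon_n)\to\infty$.*

### 3.3 Hub-BP

We obtain the required labels from the hubs. Let $D_i$ be the degree of node $i$. Put $\omega=\exp(\sqrt{\log n})$, draw $\xi$ uniformly from $[0,1]$, and define
$$
t_j=2^{\xi-j}\,n^{(m-1)/m}/\omega,\qquad U_j=\{i:t_j<D_i\le2t_j\}.
$$
Let $J$ be the largest $j$ with $t_j\ge\exp((\log\log n)^2)$, and let $r=\lceil\sqrt{\log\log n}\rceil$.

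*Hub-BP* (Input: $\mathcal A$. Output: community labels.)

1. **Cluster the core.** Choose $\lceil\log n\rceil$ random *anchors* from $U_0$. For $i\in U_0$ and an anchor $l\ne i$, let $G_{il}$ count the $(m-1)$-sets $f\subset U_0\setminus\{i,l\}$ for which $f\cup\{i\}$ and $f\cup\{l\}$ are both hyperedges. Put $\bar G_{il}=G_{il}/(D_iD_l)$. Join $i$ and $i'$ if
$$|\bar G_{il}-\bar G_{i'l}|\le(\max\bar G)/\log n\quad\text{for all anchors }l\notin\{i,i'\}.$$
Label $U_0$ by the connected components.

2. **Estimate the model.** Let $\hat\mu$ be the empirical law of the labels on ordered hyperedges inside $U_0$. Let $\hat\pi$ be its marginal, and let $\hat{\mathcal P}=\hat\mu/\hat\pi^{\otimes m}$ entrywise.

3. **Descend.** For $j=1,\dots,J$ and $i\in U_j$, form the empirical law of the labels on ordered $(m-1)$-tuples in $U_{j-1}$ that make a hyperedge with $i$. Give $i$ the label $k$ for which $\hat\mu(\cdot\mid k)$ is closest in $\ell^1$.

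4. **Propagate.** Initialize the message $q_{i\to e}$ as the point mass at the label of $i$ if $i\in U_J$, and as $\hat\pi$ otherwise. Perform $r$ parallel rounds of
$$
q_{i\to e}(k)\ \propto\ \hat\pi_k\prod_{e'=\{i,i_2,\dots,i_m\}\ne e}\ \sum_{k_2,\dots,k_m}\hat{\mathcal P}(k,k_2,\dots,k_m)\prod_{l=2}^mq_{i_l\to e'}(k_l),
$$
where $e'$ runs over hyperedges. In the last round include all hyperedges containing $i$, and call the result $q_i$. Output the label maximizing $q_i(k)+\zeta_{ik}$, where the $\zeta_{ik}$ are independent and uniform on $[0,1/\log n]$.

If a step is undefined, the output is arbitrary. Step 1 uses the hyper-triangle counts of [16], with a ratio normalization in the spirit of SCORE [14]. No step uses the projected graph, so the information loss described in [16] does not arise.

## 4 Statistical and computational properties

For a given $F$ and a given model, let
$$
\mathrm{opt}(d)=\liminf_{n\to\infty}\ \inf_{\hat z}\frac{\mathbb E\mathcal L(\hat z,z)}n,\qquad
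\mathrm{poly}(d)=\inf_{\hat z\ \text{polynomial time}}\ \limsup_{n\to\infty}\frac{\mathbb E\mathcal L(\hat z,z)}n.
$$
Both kinds of estimator see $\mathcal A$ and may depend on $(F,d,\pi,\mathcal P)$. Algorithms are randomized, use real arithmetic, and may sample from $F$ and from Poisson laws.

**Definition 4.1.** $\mathrm{Gap}_m(F)$ is the infimum of the $g\ge1$ such that $\mathrm{poly}(gd)\le\mathrm{opt}(d)$ for every model and every $d>0$. It is $\infty$ if there is no such $g$.

### 4.1 Accuracy of Hub-BP

**Theorem 1.** *Let $F$ have a power-law tail with exponent $2<\tau<\tau_m$. For every model, every $d>0$ and every $d'\ge Rd$, Hub-BP applied at average degree $d'$ satisfies*
$$\limsup_{n\to\infty}\mathbb E\mathcal L/n\le\mathrm{opt}(d).$$
*With probability $1-o(1)$ it uses $O(n\sqrt{\log\log n})$ arithmetic operations.*

When $\Lambda^m$ is concave we may take $d'=d$, so Hub-BP attains the optimal error itself. In the remaining cases of the theorem, the factor $R$ is finite and does not depend on $K$, $\mathcal P$ or $d$.

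### 4.2 A hard model with two communities

The *hidden community problem* $\mathrm{HC}_m(N,\sigma)$ is defined as follows. Each of $N$ nodes belongs to a set $H$ independently with probability $\sigma$. Each $m$-set $e$ carries an independent Poisson number of hyperedges, with mean
$$
\frac{(m-1)!}{N^{m-1}}\Bigl(b_0+b_1\sigma^{1-m}1\{e\subset H\}\Bigr),\qquad b_0=\frac1\sigma,\quad b_1=\log^2\frac1\sigma.
$$
Every node has about $b_0$ background hyperedges, and a node of $H$ has about $b_1$ more inside $H$. The expected number of repeated hyperedges is bounded in $N$.

**Conjecture 1 (Hidden community).** *For every $\gamma>0$ and every sufficiently small constant $\sigma$, every polynomial-time algorithm that is given the hypergraph and $|H|$ outputs a set $\hat H$ with*
$$\limsup_{N\to\infty}\frac{\mathbb E|\hat H\triangle H|}{\sigma N}\ge1-\gamma.$$

The predicted computational threshold is at $b_1^2/b_0$ of constant order [9, 19, 23]. Here $b_1^2/b_0=\sigma\log^4(1/\sigma)$ tends to zero with $\sigma$, so the conjecture asks for much less.

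Our hard model has labels $x\in\{0,1\}$, with $\mathbb P(x=1)=\rho$. We set
$$
\mathcal P(x_1,\dots,x_m)=1+\prod_jx_j-\rho^{m-1}\sum_jx_j+(m-1)\rho^m,\qquad
d_\alpha=\frac{\alpha\log(1/\rho)}{I\rho^{m-1}}, \tag{4.1}
$$
where $I=2\log2-1$. For small $\rho$ this tensor is positive, has distinct slices, and satisfies (3.1).

**Theorem 2.** *Fix any $F$ and any $\alpha,\delta>0$, and consider the model (4.1).*

*(a) Let $u^*$ be the smallest maximizer of $\alpha\phi(u)-u$ on $[0,1]$. For all sufficiently small $\rho$,*
$$\mathrm{opt}(d_\alpha)\le(1-u^*+\delta)\rho.$$

*(b) Assume Conjecture 1, and let $u_0\in(0,1)$ satisfy $\alpha\phi'(u_0)<1$. For all sufficiently small $\rho$,*
$$\mathrm{poly}(d_\alpha)\ge(1-u_0-\delta)\rho.$$
*This holds even for algorithms that see the weights.*

Thus exhaustive search reaches the global maximum of $\alpha\phi(u)-u$. Under the conjecture, no efficient algorithm passes a point where this function has negative slope.

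### 4.3 The criterion

**Theorem 3.** *Fix $m\ge2$ and assume Conjecture 1. For every $F$,*
$$\mathrm{Gap}_m(F)\ge R_*\ge R/m.$$
*Suppose in addition that $F$ has a power-law tail with exponent $\tau>2$, $\tau\ne\tau_m$, or that $\mathbb Ev^{m/(m-1)}<\infty$. Then $\mathrm{Gap}_m(F)\le R$, and the following are equivalent:*

*(i) $\Lambda^m$ is concave.*

*(ii) $\mathrm{poly}(d)=\mathrm{opt}(d)$ for every model and every $d$.*

*(iii) $\mathrm{poly}(d)=\mathrm{opt}(d)$ for every two-community model and every $d$.*

In the following remarks, the lower bounds assume Conjecture 1.

1. *Pareto weights.* Here $\Lambda(u)=u^{(\tau-2)/(\tau-1)}$. The gap is $1$ for $\tau<\tau_m$ and $\infty$ for $\tau>\tau_m$. For $m=3$ the transition is at $\tau=5/2$, inside the range $[2,3]$ that [16] describes as typical of real networks. For $5/2<\tau<3$, the same degree distribution has no gap on graphs and an infinite gap on 3-uniform hypergraphs.

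2. *Other laws without a gap.* Suppose $F$ has a power-law tail with $2<\tau<\tau_m$, and a density $f$ for which $t^\tau f(t)$ is nondecreasing. Then $t^{\tau-2}S(t)=\int_1^\infty s\,t^\tau f(ts)\,ds$ is nondecreasing, and hence so is $tS(t)^{m-1}$. Since $\phi'(u)$ is the value of the latter at $t=Q(u)$, the function $\phi$ is concave. This covers the Lomax, Fréchet, log-logistic and inverse gamma laws with such exponents.

3. *The exponent does not decide.* Add a constant $a$ to a Pareto variable with $2<\tau<\tau_m$, and rescale to mean one. The exponent is unchanged. As $a\to\infty$ we have $\phi'(u)\to u^{m-1}$, so the gap is finite but arbitrarily large. Also, a single atom of $F$ destroys concavity, because $\phi'$ strictly increases wherever $Q$ is constant.

4. *Light tails.* If $\mathbb Ev^{m/(m-1)}<\infty$, we can take $\alpha$ large and then $u_0$ small in Theorem 2. Exhaustive search then finds almost all of the small community, while efficient algorithms barely improve on the empty guess.

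## 5 Conclusion

Under the hidden community conjecture, and for the distributions in Theorem 3, the shape of the Lorenz curve decides whether the sparse hDCBM can have a hard phase. The same curve determines the worst-case cost of efficient computation up to a factor $m$.

Several questions remain open. Theorem 1 does not cover the critical exponent $\tau_m$, non-uniform hypergraphs, or communities with different degree distributions. We do not know the exact gap when $R_*<R$. Finally, the thresholds in Hub-BP are chosen for the asymptotic analysis, and we make no claim about networks of moderate size.

## References

[1] E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.

[2] H. Amini, N. Fountoulakis. Bootstrap percolation in power-law random graphs. *J. Stat. Phys.*, 2014.

[3] N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

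[4] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[5] B. Chin, A. Sly. Optimal reconstruction of general sparse stochastic block models. Preprint, 2021.

[6] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[7] M. Fernandez V, L. Stephan, Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

[8] T. Friedrich, A. Krohmer, R. Rothenberger, T. Sauerwald, A. Sutton. Bounds on the satisfiability threshold for power law distributed random SAT. arXiv:1706.08431.

[9] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[10] Y. Gu, A. Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. arXiv:2402.06856.

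[11] Y. Gu, Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.

[12] L. Gulikers, M. Lelarge, L. Massoulié. An impossibility result for reconstruction in a degree-corrected planted-partition model, arXiv:1511.00546; Non-backtracking spectrum of degree-corrected stochastic block models, arXiv:1609.02487.

[13] B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *J. Appl. Probab.*, 2018.

[14] J. Jin. Fast community detection by SCORE. *Ann. Statist.*, 2015.

[15] A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory*, 2014.

[16] Z. T. Ke, F. Shi, D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

[17] M. Luby, M. Mitzenmacher, A. Shokrollahi, D. Spielman. Efficient erasure correcting codes. *IEEE Trans. Inform. Theory*, 2001.

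[18] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory*, 2008.

[19] A. Montanari. Finding one community in a sparse graph. *J. Stat. Phys.*, 2015.

[20] E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.

[21] I. Norros, H. Reittu. On a conditionally Poissonian graph process. *Adv. Appl. Probab.*, 2006.

[22] F. Radicchi. Detectability of communities in heterogeneous networks. *Phys. Rev. E*, 2013.

[23] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[24] L. Stephan, Y. Zhu. Sparse random hypergraphs: non-backtracking spectra and community detection. arXiv:2203.07346.

[25] Y. Wang, J. Wang. Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402.

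[26] Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

## Appendix A. Proofs for the upper bound

Positive constants $c,C$ may change from line to line. "W.h.p." means with probability $1-o(1)$.

### A.1 Proof of Lemma 2.1

(a) We have $R=1$ exactly when $\phi'$ is nonincreasing. If $R_*\le1$, integration from $0$ gives $\hat\phi\le\phi$, so $\phi$ is concave. If $\phi$ is concave, then $R_*=1$.

Now fix $u<u'$, and let $a$ be the largest point of $[0,u]$ with $\hat\phi(a)=\phi(a)$. The majorant is affine between consecutive contact points, so
$$
\hat\phi'(u)=\hat\phi'(a)\ge\frac{\phi(u')-\phi(a)}{u'-a}\ge\frac{\Lambda(u')^{m-1}}m\cdot\frac{\Lambda(u')-\Lambda(a)}{u'-a}\ge\frac{\phi'(u')}m.
$$
Hence $R_*\ge R/m$.

(b) Hölder's inequality gives $\Lambda(u)=o(u^{1/m})$ as $u\to0$. Thus $\phi(u)=o(u)$, and both claims follow.

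(c) At zero, $Q$ is regularly varying with index $-1/(\tau-1)$. By Karamata's theorem, $\phi'$ has index $m-1-m/(\tau-1)$, which is negative. Potter's bounds [3] give $u_1>0$ with $\phi'(u')\le2\phi'(u)$ for $u\le u'\le u_1$. For $u_1\le u\le u'$, the ratio is at most $\Lambda(u_1)^{1-m}$. Hence $R<\infty$.

Let $t<t'$, and put $p=\mathbb P(v>t)$ and $p'=\mathbb P(v>t')$. Then $S(t)=\Lambda(p)$ and $S(t')=\Lambda(p')$. Suppose $p'<p$. Since $Q>t$ on $(0,p)$ and $Q(p')\le t'$,
$$tS(t)^{m-1}\le\lim_{u\uparrow p}\phi'(u)\le R\,\phi'(p')\le R\,t'S(t')^{m-1}.$$
The outer inequality is immediate if $p=p'$. Taking $t'=t/s$ gives (2.1). ∎

### A.2 Proof of Lemma 3.1

For a channel $\nu$, define a channel $T_d\nu$ as follows. On input $k$, draw $\mathrm{Poi}(dv^*)$ independent tuples from $\mu(\cdot\mid k)$. Pass every coordinate through $\nu$ independently, and output the resulting list. Define $T^0_d$ in the same way, with $v$ in place of $v^*$.

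Both operators preserve $\succeq$. The quantity $\mathsf e_r(d,\varepsilon)$ is the Bayes error of $T_d^0T_d^{r-1}(\varepsilon\cdot\mathrm{id})$.

Let $N_s\sim\mathrm{Poi}(sdv^*)$, and set
$$
\varrho_j(s)=\frac{\mathbb P(N_s\ge j)}{\mathbb P(N_1\ge j)},\qquad
h(\varepsilon)=\min\Bigl\{1,\ \inf_{j\ge1}\varrho_j(R\varepsilon^{m-1})\Bigr\}.
$$

*Step 1: one generation.* We claim that
$$
T_{d'}(\varepsilon\cdot\nu)\succeq h(\varepsilon)\cdot T_d\nu. \tag{A.1}
$$
From the output on the left, delete each tuple in which the factor $\varepsilon$ erased a coordinate. Keep each remaining tuple with probability $Rd/d'$. The result is a list of length $N_s$, where $s=R\varepsilon^{m-1}$. Given the input, its entries are i.i.d., independent of the length, and distributed as the entries of $T_d\nu$.

Let $B$ be Bernoulli with mean $h(\varepsilon)$, independent of $N_1$. By the definition of $h$, there is a coupling with $N_s\ge BN_1$. This coupling does not involve the input.

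Sample $(B,N_1)$ conditionally on the observed length. Output an erasure if $B=0$, and the first $N_1$ entries otherwise. This proves (A.1).

*Step 2: the error bound.* By induction,
$$T_{d'}^{r-1}(\varepsilon\cdot\mathrm{id})\succeq h^{\circ(r-1)}(\varepsilon)\cdot T_d^{r-1}\mathrm{id}.$$
At the root, thinning gives $T^0_{d'}\nu\succeq T^0_d\nu$. The thinned root has $(m-1)d$ children on average. So the probability that one of them is erased is at most $(m-1)d(1-h^{\circ(r-1)}(\varepsilon))$. This gives the stated inequality.

*Step 3: the iterates tend to one.* Put $\beta=\tau-2<1/(m-1)$. Let $E_j$ be a sum of $j$ standard exponential variables. Then
$$\mathbb P(N_s\ge j)=\mathbb E\,S\bigl(E_j/(sd)\bigr).$$
The variable $E_j/j$ concentrates exponentially at $1$, and $S$ is monotone and regularly varying. Hence $\varrho_j(s)\to s^\beta$ as $j\to\infty$.

We show that
$$
\text{for each }\varepsilon\in(0,1)\text{ there is }\varepsilon'<\varepsilon\text{ with }h(\varepsilon')>\varepsilon. \tag{A.2}
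$$
Let $s=R\varepsilon^{m-1}$. If $s>1$, then $h(\varepsilon')=1$ for $\varepsilon'$ close to $\varepsilon$.

Suppose $s\le1$, so that $s^\beta>\varepsilon$. By (2.1), $S(t/s)\ge\varepsilon S(t)$ for all $t$, and the inequality is strict for large $t$. As $E_j$ has full support, $\varrho_j(s)>\varepsilon$ for every $j$.

Choose $s_0<s$ with $s_0^\beta>\varepsilon$. All but finitely many of the increasing functions $\varrho_j$ exceed $\varepsilon$ by a fixed margin on $[s_0,s]$. The others are continuous at $s$. This proves (A.2).

By (A.2), the iterates of any $\varepsilon>0$ are nondecreasing and cannot have a limit below one.

*Step 4: their speed.* Fix $\beta'\in(\beta,1/(m-1))$. Since $S(2t)\ge2^{-\beta'}S(t)$ for large $t$, we have $S(t/s)\ge cs^{\beta'}S(t)$ for all $t>0$ and $s\le1$. Therefore $h(\varepsilon)\ge c\,\varepsilon^{\kappa'}$ with $\kappa'=(m-1)\beta'<1$, and
$$\log\bigl(1/h^{\circ j}(\varepsilon)\bigr)\le\kappa'^{\,j}\log(1/\varepsilon)+C.$$
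The first $\lfloor r_n/2\rfloor$ iterations thus bring $\varepsilon_n$ above a positive constant. Step 3 applies to the remaining iterations. ∎

### A.3 Local structure and proof of Proposition 3.1

The depth-$r$ neighborhood of node $i$ consists of all hyperedges that contain a node at distance less than $r$ from $i$. We call the nodes at distance less than $r$ *interior*. Put $x_n=\exp((\log n)^{1/4})$.

**Lemma A.1.** *Let $F$ have a power-law tail with $\tau>2$, and let $r=O(\sqrt{\log\log n})$. W.h.p. the depth-$r$ tree satisfies $\sum_j(1+v_j)\le x_n$. The neighborhood of $i$, with its labels and weights, can be coupled to equal this tree w.h.p.*

*Proof.* Choose $p\in(0,1)$ with $\mathbb E(v^*)^p<\infty$. Let $X_l$ be the sum of $1+v_j$ over generation $l$. By subadditivity of $x^p$, the conditional mean of $X_{l+1}^p$ given the earlier generations is at most $CX_l$. Hence
$$\mathbb P(X_l\le x,\ X_{l+1}>x^{2/p})\le C/x.$$
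With probability $1-O(r/\log n)$, we therefore have $X_l\le(\log n)^{(2/p)^l}$ for all $l\le r$. This proves the first claim.

Order child hyperedges, and the children within each, at random. Fix an ordered, marked hypertree that satisfies the size bound. Let it have $q$ nodes and interior $B^\circ$, with $N_j$ child hyperedges at node $j$. With respect to $\prod_j\pi_{z_j}F(dv_j)$, its density under the tree law is
$$
\prod_{j\in B^\circ}\frac{\exp(-dv_j)}{N_j!}\ \prod_e\Bigl(d\,\mathcal P(z_e)\prod_{j\in e}v_j\Bigr).
$$
Its density as the neighborhood of $i$ is
$$
\frac{(n-1)!}{(n-q)!}\ \prod_{j\in B^\circ}\frac1{N_j!}\ \prod_e\frac{\exp(\lambda_e)-1}{(m-1)!}\ \cdot\ \mathbb E\exp\Bigl(-\sum_{e'\cap B^\circ\neq\emptyset}\lambda_{e'}\Bigr).
$$
Here $e$ runs over tree hyperedges and $e'$ over $m$-sets. The expectation is over the marks of the other nodes.

By (3.1), the last sum has mean at most $d\sum_{B^\circ}v_j+O(x_n^m/n)$. Apply Jensen's inequality and $\exp(\lambda)-1\ge\lambda$, and note that the tree has $(q-1)/(m-1)$ hyperedges. The second density is then at least $1-o(1)$ times the first, uniformly. These trees have total probability $1-o(1)$, so the total variation distance tends to zero. ∎

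*Proof of Proposition 3.1.* Reveal the labels of $\lceil\sqrt n\rceil$ random nodes. Relabel the estimator to agree with them as well as possible. By Hoeffding's inequality, the result $\tilde z$ satisfies
$$\sum_i\mathbb P(\tilde z_i\neq z_i)\le\mathbb E\mathcal L+o(n).$$

Fix $i$, and let $B^\circ$ be the interior of its depth-$r$ neighborhood. W.h.p. no revealed node lies in $B^\circ$. Up to $o(1)$, the error of $\tilde z_i$ is therefore at least the Bayes error given $\mathcal A$, all weights, and all labels outside $B^\circ$.

Given these data, the posterior of the labels in $B^\circ$ is proportional to
$$
\prod_{j\in B^\circ}\pi_{z_j}\ \prod_e\bigl(\exp(\lambda_e)-1\bigr)\ \exp\Bigl(-\sum_{e'\cap B^\circ\ne\emptyset}\lambda_{e'}\Bigr),
$$
where $e$ runs over the neighborhood.

The neighborhood has size and total weight $O_P(1)$, and $\max_jv_j=o_P(n)$. By the law of large numbers and (3.1), the last sum is $d\sum_{B^\circ}v_j+o_P(1)$ for every choice of interior labels. Also $\exp(\lambda_e)-1=\lambda_e(1+o_P(1))$.

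The posterior thus agrees with the tree posterior up to a factor $1+o_P(1)$. By Lemma A.1, its Bayes error tends to $\mathsf e_r(d,1)$. ∎

### A.4 Recovery of the hubs

**Lemma A.2.** *Let $F$ have a power-law tail with $2<\tau<\tau_m$. At any average degree $d>0$, the following holds w.h.p. after one relabeling. Steps 1–3 label $U_0\cup\dots\cup U_J$ correctly. Moreover $\hat\pi=\pi(1+O(1/\omega))$ and $\hat{\mathcal P}=\mathcal P(1+O(1/\omega))$ entrywise.*

*Proof.* Write $w_i=dv_i$ and $\kappa=(m-1)(\tau-2)<1$. For $j\le J$, every fixed positive power of $t_j$ eventually exceeds every power of $\log n$.

*Degrees.* Let $M=n^{1/(2m)}$. The inequalities of Markov and Chebyshev give, w.h.p.,
$$
\sum_{v_i>M}v_i\le n^{1-c},\qquad \sum_{v_i\le M,\ z_i=k}v_i=n\pi_k(1+O(n^{-c})).
$$
By (3.1), $\sum_{e\ni i}\lambda_e=w_i(1+O(n^{-c}))$ for all $i$. The same estimate holds if the other nodes of $e$ must have weight at most $M$, since repeated indices then contribute a fraction $O(M/n)$.

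If $w_i\le n^{(m-1)/m}$, these restricted sets have $\lambda_e=O(n^{-1/4})$. The conditional mean of $D_i$ is then $w_i(1+O(n^{-c}))$. For larger $w_i$, monotonicity shows that it is at least $n^{(m-1)/m}/2$.

Put $\eta_j=t_j^{-c_1}$ for a small constant $c_1$, and define
$$U_j^\pm=\{i:(1\mp\eta_j)t_j<w_i\le2(1\pm\eta_j)t_j\}.$$
Bernstein's inequality and a union bound show that, w.h.p.,
$$
U_j^-\subset U_j\subset U_j^+\quad(j\le J),\qquad D_i=w_i(1+O(n^{-c}))\quad(i\in U_0). \tag{A.3}
$$

*Bands.* A fixed value $w$ lies in the range defining $U_j^+\setminus U_j^-$ with probability $O(\eta_j)$ over $\xi$, and only if $w\asymp t_j$. Apply Markov's inequality and regular variation, and note that $\sum_{j\le J}\sqrt{\eta_j}=o(1)$. W.h.p. over $\xi$, for all $j\le J$, that range has at most $\sqrt{\eta_j}$ times the probability of $(t_j,2t_j]$ under the law of $w_1$. Fix such a $\xi$.

Each band has expected size at least $n^{(1-\kappa)/m+o(1)}$, with equality for $j=0$. Let $\Sigma_{j,p}=n\,\mathbb E[w_1^p\,1\{t_j<w_1\le2t_j\}]$. Bernstein's inequality gives, w.h.p.,
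$$
\sum_{i\in U_j^\pm,\ z_i=k}w_i^p=\pi_k\Sigma_{j,p}(1+O(t_j^{-c}))\qquad(p=0,1,2;\ j\le J). \tag{A.4}
$$

*Counts.* Condition on the weights and labels. Each count below uses the true labels and increases with the band over which it is taken. By (A.3), it lies between its versions for $U^-$ and $U^+$. These versions are sums of independent bounded variables.

All $m$-sets involved have $\lambda_e=O(\omega^{-m})$. Repeated indices contribute a fraction $O(n^{-c})$. So (A.4) gives the following means for both versions.

- For distinct $i,l\in U_0^+$, the mean of $G_{il}$ is $\Theta_1w_iw_l\bigl(\Gamma(z_i,z_l)+O(1/\omega)\bigr)$. Here
$$\Gamma(k,k')=\sum_{k_2,\dots,k_m}\mathcal P(k,k_2,\dots,k_m)\,\mathcal P(k',k_2,\dots,k_m)\prod_{j\ge2}\pi_{k_j},$$
and $\Theta_1=(m-1)!\,\Sigma_{0,2}^{m-1}/(nd)^{2m-2}$. The scale is $\Theta_1t_0^2\asymp\Sigma_{0,0}^{m-1}\omega^{-2m}\ge n^c$.

- The mean number of ordered hyperedges in the core with labels $\mathbf k$ is $\Theta_2(\mu(\mathbf k)+O(1/\omega))$, where $\Theta_2\asymp\Sigma_{0,0}^m\omega^{-m}\ge n^c$.

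- Let $i\in U_j^+$ with $j\ge1$. The mean number of ordered tuples in band $j-1$ that have labels $\mathbf k$ and form a hyperedge with $i$ is $\Theta_{ij}(\mu(\mathbf k\mid z_i)+o(1))$, where
$$\Theta_{ij}=(m-1)!\,w_i\bigl(\Sigma_{j-1,1}/(nd)\bigr)^{m-1}=t_j^{1-\kappa+o(1)}\gg\log n.$$

By Bernstein's inequality, w.h.p. all these counts simultaneously satisfy the same estimates as their means.

*The three steps.* The matrix $\Gamma$ is the Gram matrix of distinct slices. Hence $\Gamma(k,k)-2\Gamma(k,k')+\Gamma(k',k')>0$ for $k\ne k'$, so its rows are distinct. W.h.p. each community contains at least three anchors. Since $\bar G_{il}=\Theta_1(\Gamma(z_i,z_l)+O(1/\omega))$, Step 1 joins exactly the pairs with equal labels.

The second estimate now gives $\hat\mu=\mu+O(1/\omega)$. The error is multiplicative, because $\hat\mu$ vanishes wherever $\mu$ does.

Finally, the laws $\mu(\cdot\mid k)$ are distinct. The third estimate shows by induction on $j$ that Step 3 makes no error. ∎

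### A.5 Proof of Theorem 1

Fix a node $i$. Apply Lemma A.1 at depth $r+1$ and Lemma A.2, both at average degree $d'$.

On the resulting event, $q_i$ is the root marginal of the measure proportional to $\prod\hat\pi\prod\hat{\mathcal P}$ on the depth-$r$ tree. In this measure, the depth-$r$ nodes with degree in $(t_J,2t_J]$ are fixed at their true labels.

Replacing $(\hat\pi,\hat{\mathcal P})$ by $(\pi,\mathcal P)$ changes $q_i$ by $O(x_n/\omega)=o(1/\log n)$. Because of the independent perturbations $\zeta_{ik}$, this changes the output with probability $o(1)$. The rule with the true parameters has error within $1/\log n$ of the Bayes error on the tree.

Condition on $\xi$. On the tree, the degrees at depth $r$ are independent copies of $1+\mathrm{Poi}(d'v^*)$. They are independent of the labels and of the shape up to depth $r$. Each label at that depth is therefore revealed independently, with probability
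$$
\varepsilon_n\ge\tfrac12\,\mathbb P(1.2\,t_J<d'v^*\le1.8\,t_J)=t_J^{2-\tau+o(1)}.
$$
Thus $\log\log(3/\varepsilon_n)=O(\log\log\log n)=o(r)$. By Lemma 3.1 and Proposition 3.1, node $i$ is misclassified with probability at most
$$\mathsf e_r(d',\varepsilon_n)+o(1)\le\sup_{r'}\mathsf e_{r'}(d,1)+o(1)\le\mathrm{opt}(d)+o(1).$$
This bound is uniform in $i$, so averaging proves the error bound.

W.h.p. there are $O(n)$ hyperedges. Step 1 costs $O(n+|U_0|^m\log n)=O(n)$, and Steps 2 and 3 cost $O(n)$. Each round of Step 4 costs $O(n)$, using prefix and suffix products. ∎

## Appendix B. Proofs for the lower bound

We work in the model (4.1) with $d=d_\alpha$ and $\ell=\log(1/\rho)$. Nodes with label $1$ are called *members*, and they form the set $V_1$.

In this appendix, $o(1)$ and "w.h.p." refer to the limit $n\to\infty$ followed by $\rho\to0$. We write $o_n(1)$ for a term that vanishes at fixed $\rho$. Constants do not depend on $\rho$ or $n$.

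Since $\delta$ is arbitrary, we may take it small and prove Theorem 2 with $3\delta$ in place of $\delta$.

### B.1 Proof of Theorem 2(a)

For a set of nodes $T$, let $E(T)$ be the number of hyperedges inside $T$, and let $y(T)=\sum_{i\in T}v_i/(\rho n)$. Put $\eta=1/\ell$. Call $T$ *feasible* if
$$|T|\le u^*\rho n\qquad\text{and}\qquad\sum_{i\in T}D_i\le d\rho n\,(\Lambda(u^*)+\eta).$$
The estimator declares a feasible maximizer $\hat T$ of $E(T)$ to be the small community.

Let $W=\alpha\rho n\ell/I$. We use three facts.

- Since $\max_iv_i=o_P(n)$, we have $\sum_{e\subset T}a_e=W(y(T)^m/m+o(1))$, uniformly over sets with bounded $y(T)$.
- The tensor $\mathcal P$ equals $2+o(1)$ on tuples of members and $1+o(1)$ on other tuples.
- By the law of large numbers, the heaviest $u\rho n$ members have $y=\Lambda(u)+o(1)$, uniformly in $u$.

Let $T^*$ consist of the heaviest $\min\{|V_1|,\lfloor u^*\rho n\rfloor\}$ members. We first establish three events.

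*(E1) W.h.p. $T^*$ is feasible and $E(T^*)\ge2W(\phi(u^*)-o(1))$.*

Given $(v_i,x_i)$, the degree $D_i$ has mean at most $dv_i$ and converges in law to $\mathrm{Poi}(dv_i)$. Conditionally on $x_i=1$, it follows that
$$\mathbb E(D_i/d-v_i)_+\le\mathbb E(v_i-D_i/d)_+\le d^{-1/2}+o_n(1).$$
Since $d^{-1/2}=o(\eta)$, Markov's inequality gives feasibility.

By dominated convergence, $\mathbb E\sum_e(\lambda_e-1+\exp(-\lambda_e))=n\,o_n(1)$. The conditional mean of $E(T^*)$ is therefore $2W(\phi(u^*)+o(1))$ w.h.p. Chebyshev's inequality completes (E1).

*(E2) W.h.p. every feasible $T$ has $y(T)\le\Lambda(u^*)+o(1)$.*

The Poisson lower tail bound gives
$$
\mathbb E\bigl((1-\eta)v_i-\eta-D_i/d\bigr)_+\le\exp(-\eta^3d/2)+o_n(1)=o(\rho).
$$
So the sum of these positive parts over all nodes is $o(\rho n)$ w.h.p. Summing over a feasible $T$ gives (E2).

*(E3) W.h.p. every $T'\subset V_1$ has $E(T')\le2W(y(T')^m/m+o(1))$.*

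By Bernstein's inequality, a deviation of $W\ell^{-1/4}$ has probability at most $\exp(-c\rho n\sqrt\ell)$. There are only $2^{|V_1|}$ subsets, so a union bound applies.

Now condition on the weights and labels. Fix a set $T$ with $|T|\le u^*\rho n$ that satisfies the bound in (E2). Suppose that $|T\cap V_1|=u\rho n$ with $u\le u^*-\delta$. Put
$$
\Delta=\phi(u^*)-y(T\cap V_1)^m/m\ \ge\ \phi(u^*)-\phi(u)-o(1).
$$
The variable $X=E(T)-E(T\cap V_1)$ is a sum of independent Bernoulli variables, with mean at most $W(\Delta+o(1))$.

On (E1) and (E3), the equality $T=\hat T$ forces $X\ge2W(\Delta-o(1))$. Since $\mathbb E2^X\le\exp(\mathbb EX)$, this has probability at most
$$\exp\bigl(-IW(\Delta-o(1))\bigr)=\exp\bigl(-\alpha\rho n\ell\,(\Delta-o(1))\bigr).$$

For a given $u$, the number of such sets is at most
$$2^{|V_1|}\sum_{j\le(u^*-u)\rho n}\binom nj\le\exp\bigl(\rho n\ell\,(u^*-u+o(1))\bigr).$$
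With $\Psi(u)=\alpha\phi(u)-u$, their total probability is at most
$$\exp\bigl(-\rho n\ell\,(\Psi(u^*)-\Psi(u)-o(1))\bigr).$$

As $u^*$ is the smallest maximizer, $\Psi(u^*)-\Psi(u)$ is bounded away from zero for $u\le u^*-\delta$. There are at most $n+1$ values of $u$. Hence, w.h.p., $|\hat T\cap V_1|\ge(u^*-\delta)\rho n$ and
$$|\hat T\triangle V_1|\le(1-u^*+2\delta+o(1))\rho n.$$
The error never exceeds $|V_1|+\rho n$, so the same bound holds in expectation. ∎

### B.2 Proof of Theorem 2(b)

Put $t=Q(u_0)$ and $y=\Lambda(u_0)+\delta$. Since $\alpha\phi'(u_0)<1$, we may take $\delta$ so small that
$$
\alpha\,t\,y^{m-1}\le1-2\delta. \tag{B.1}
$$
Set $\sigma=\rho^\delta$. We turn an instance of $\mathrm{HC}_m(N,\sigma)$ into an instance of (4.1) on $n=\lfloor\sigma N/(2\rho)\rfloor$ nodes.

Let $c_1=\sqrt\rho$ and $c_0=1+(m-1)\rho^m-mc_1=1-o(1)$. Then
$$\mathcal P(x_e)=\Bigl(c_0+\prod_{i\in e}x_i\Bigr)+\sum_{i\in e}\bigl(c_1-\rho^{m-1}x_i\bigr).$$
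So the model can be generated from the conditionally independent counts
$$
Y_e\sim\mathrm{Poi}\Bigl(a_e\bigl(c_0+\textstyle\prod_{i\in e}x_i\bigr)\Bigr),\qquad
Y_{e,i}\sim\mathrm{Poi}\bigl(a_e(c_1-\rho^{m-1}x_i)\bigr)\quad(i\in e).
$$
The set $e$ is a hyperedge when one of its counts is positive.

**Stage A: reveal what can be deduced node by node.** The reduction samples weights and provisional labels itself. It keeps a *transcript*, which initially contains all weights, all counts $Y_{e,i}$, and the labels of the nodes with $v_i>t$. It then repeats two operations until the second reveals nothing.

1. Sample and record $Y_e$ for every set $e$, not treated before, that consists of one unrevealed node and $m-1$ revealed members.
2. Reveal the label of every node whose posterior probability $\sigma_i$ of membership, given the transcript, exceeds $\sigma$.

Every query is determined by the earlier transcript. The likelihood of a transcript is therefore the product of the likelihoods of its answers, and each factor involves at most one unrevealed label.

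It follows that, given the transcript, the unrevealed labels are independent. The posterior odds of node $i$ equal $\rho/(1-\rho)$ times the likelihood ratio of its recorded counts. Given the labels as well, the unsampled counts keep their original independent laws. At termination, $\sigma_i\le\sigma$ for every unrevealed node.

**Claim.** *For small $\rho$, with probability $1-o_n(1)$, the revealed members number at most $(u_0+\delta)\rho n$ and have total weight at most $y\rho n$.*

*Proof.* Give each member $i$ with $v_i\le t$ two independent Poisson processes $\Pi_i$ and $\Pi_i'$, with rates $c_0+1$ and $c_1-\rho^{m-1}$. Generate each count $Y_e$ queried for $i$ from the next unused interval of $\Pi_i$ of length $a_e$. Generate each $Y_{e,i}$ from $\Pi_i'$ in the same way. This preserves the law of Stage A, because each interval is chosen using only the past.

After lengths $s$ and $s'$ have been used, the log-likelihood ratio of $i$ is $L_i(s)+L_i'(s')$, where
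$$
L_i(s)=\Pi_i(s)\log\Bigl(1+\frac1{c_0}\Bigr)-s,\qquad
L'_i(s')=\Pi'_i(s')\log\Bigl(1-\frac{\rho^{m-1}}{c_1}\Bigr)+s'\rho^{m-1}.
$$
Put $s_1=dt(\rho y)^{m-1}$ and $s_2=2dt$. By (B.1), $Is_1\le(1-2\delta)\ell$.

Per unit length, $L_i$ has drift $I+o(1)$ and variance $O(1)$. Over $[0,s_2]$, the drift and the variance of $L_i'$ are both
$$O(d\rho^{2m-2}/c_1)=O(\ell\rho^{m-3/2})=o(1).$$
Call $i$ *exceptional* if
$$\sup_{s\le s_1}L_i(s)+\sup_{s'\le s_2}L_i'(s')>(1-3\delta/2)\ell.$$
By Kolmogorov's maximal inequality, this has probability $o(1)$. These events are independent across nodes and independent of the weights.

We have $\mathbb P(v>t)\le u_0$ and $S(t)\le\Lambda(u_0)$. Consider the members that are exceptional or have $v_i>t$. By the law of large numbers, with probability $1-o_n(1)$, they satisfy both bounds in the claim, and also $(\sum_jv_j/n)^{m-1}\le2$.

On this event we show by induction over the rounds that no other member is revealed. While the revealed members have total weight at most $y\rho n$, the lengths used by any unrevealed member satisfy
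$$s\le dv_i(\rho y)^{m-1}\le s_1,\qquad s'\le s_2.$$
A non-exceptional member therefore has
$$\sigma_i\le\frac{\rho}{1-\rho}\,\rho^{-(1-3\delta/2)}\le\sigma,$$
and it stays unrevealed. ∎

**Stage B: insert the hidden community.** Discard the provisional labels of the unrevealed nodes. Declare each such node *open* independently with probability $\sigma_i/\sigma$, and give label $0$ to the others.

Identify the set $O$ of open nodes with the first $|O|$ nodes of the given instance of $\mathrm{HC}_m(N,\sigma)$. Define $x_i=1\{i\in H\}$ for $i\in O$. The reduction does not know these labels.

Given the transcript, the new labels are independent with means $\sigma_i$. So the joint law of the transcript and the labels is unchanged.

We must check that $|O|\le N$ with probability $1-o_n(1)$. For this purpose, label any excess open nodes by further independent Bernoulli variables of mean $\sigma$. If $|O|>N$, the new labeling has at least $|H|$ members. But $|H|/(\rho n)\to2$ and $|V_1|/(\rho n)\to1$ in probability.

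**Stage C: generate the remaining counts.** Consider an unsampled $Y_e$. If $e$ has no open node, or contains a node outside $O$ with label $0$, its mean is known and we sample it directly.

Otherwise $e$ consists of a set $f$ of $j$ open nodes and $m-j$ revealed members. We have $j\ge2$, because the sets with $j=1$ were treated in Stage A. The required mean is
$$a_e\bigl(c_0+1\{f\subset H\}\bigr).$$
Open nodes have weight at most $t$. By the claim, summing over all such $e$ with a given $f$ gives
$$
\sum_ea_e\le C\,d\,n^{1-m}(\rho n)^{m-j}\le C\ell\,(\rho n)^{1-j}. \tag{B.2}
$$

For each hyperedge of the given instance, counted with multiplicity, choose $j\in\{2,\dots,m\}$ uniformly. Then choose a uniform $j$-subset of that hyperedge. Let $Z_f$ be the number of times that $f$ is chosen.

Given $H$, these counts are independent Poisson variables. Their means are $B_j+A_j1\{f\subset H\}$, where
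$$
B_j=\chi_j\,b_0\binom{N-j}{m-j},\qquad
A_j=\chi_j\,b_1\sigma^{1-m}\binom{|H|-j}{m-j},\qquad
\chi_j=\frac{(m-2)!}{\binom mjN^{m-1}}.
$$
The reduction knows both numbers.

With probability $1-o_n(1)$ we have $\sigma N/2\le|H|\le2\sigma N$. In that case
$$
A_j\asymp b_1(\sigma N)^{1-j}\asymp\ell^2(\rho n)^{1-j},\qquad
\frac{B_j}{A_j}\asymp\frac{b_0\sigma^{j-1}}{b_1}\le\frac{C}{\ell^2}.
$$
For small $\rho$, (B.2) now gives $\sum_ea_e\le A_j$. Also $B_j/A_j\le c_0$.

Assign each of the $Z_f$ points to the set $e$ with probability $a_e/A_j$, and discard it with the remaining probability. Add to each $e$ an independent Poisson count of mean $a_e(c_0-B_j/A_j)$.

Given the transcript, $O$ and $H$, the resulting counts are independent and have exactly the required Poisson laws. If $|O|>N$, or if one of the two inequalities just used fails, the reduction stops and outputs $\hat H=\emptyset$.

The construction takes polynomial time. Its weights, labels and hypergraph are within $o_n(1)$ of the model (4.1) in total variation.

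**Conclusion of the proof.** Suppose that some polynomial-time algorithm, which may see the weights, has
$$\limsup_n\mathbb E\mathcal L/n\le(1-u_0-3\delta)\rho.$$
Let $\hat V$ be the smaller side of its partition if that side has at most $3\rho n$ nodes, and let $\hat V=\emptyset$ otherwise. When $|V_1|\le3\rho n/2$ and $\rho\le1/9$, we have $|\hat V\triangle V_1|\le\mathcal L$.

Run this algorithm on the constructed instance, and output $\hat H=\hat V\cap O$. Then
$$|\hat H\triangle H|\le|\hat V\triangle V_1|+|H|-|H\cap O|.$$
Every member is either revealed or open. So the claim gives $\mathbb E|H\cap O|\ge(1-u_0-\delta-o_n(1))\rho n$. Consequently
$$
\mathbb E|\hat H\triangle H|\le\sigma N-(2\delta-o_n(1))\rho n=(1-\delta+o_n(1))\,\sigma N.
$$
For small $\rho$, the constant $\sigma=\rho^\delta$ is small. This contradicts Conjecture 1 with $\gamma=\delta/2$. ∎

### B.3 Proof of Theorem 3

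Let $1\le g<R_*$. Choose $u_0\in(0,1)$ and $\alpha>0$ with
$$g\,\phi'(u_0)<1/\alpha<\hat\phi'(u_0).$$
The functions $\alpha\phi(u)-u$ and $\alpha\hat\phi(u)-u$ have the same maximum, because every affine majorant of $\phi$ majorizes $\hat\phi$. Hence $u^*$ maximizes the second function. That function is concave and has positive right derivative at $u_0$, so $u^*>u_0$.

Apply Theorem 2(a) with $\alpha$ and Theorem 2(b) with $g\alpha$, taking $2\delta<u^*-u_0$. For small $\rho$ we obtain a two-community model with
$$\mathrm{poly}(g\,d_\alpha)\ge(1-u_0-\delta)\rho>(1-u^*+\delta)\rho\ge\mathrm{opt}(d_\alpha).$$
Thus $\mathrm{Gap}_m(F)\ge R_*$, and $R_*\ge R/m$ by Lemma 2.1(a). If $\phi$ is not concave, then $R_*>1$ and we may take $g=1$. This shows that (iii) implies (i).

A power-law tail with $\tau>\tau_m$ has a finite moment of order $m/(m-1)$. Whenever that moment is finite, Lemma 2.1 shows that $R=\infty$ and that (i) fails. In the remaining case $2<\tau<\tau_m$, Theorem 1 gives $\mathrm{Gap}_m(F)\le R$ and shows that (i) implies (ii). Finally, (ii) contains (iii) as a special case. ∎
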